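# Best-Response Learning Approaches Marginal-Contribution Payoffs in the Large Multi-Proposer-Multi-Responder Ultimatum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Proposer-Multi-Responder Ultimatum Game suggests two values for a fair share, 36.8% and 31.8%. Both are equilibrium values, which leaves open whether a community would ever find them. We study a large community whose members occasionally switch to the offer level that currently pays them best, with rare mistakes. We allow finitely many types with different rewards, participation costs, access to partners and choice of role. If all revise at the same rate, then from every initial state payoffs approach marginal contributions, which are the payoffs of competitive search equilibrium, and stay close to them. With fixed roles, the two sides may learn at any two speeds. The error vanishes as the grid of offers becomes fine and mistakes become rare, provided no mistake is almost exponentially rare in the number of offer levels. Time averages need no such proviso. For identical players the responder's limiting payoff is 36.8% when the roles are equally common and 31.8% when roles are chosen. Natural selection with non-overlapping generations yields the same two values.

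## Introduction

In the Ultimatum Game (UG) [1], a proposer names a division of a reward and a responder either takes it or leaves both with nothing. Backward induction gives the responder almost nothing, but people commonly offer 40–50% and refuse small shares [2]. Evolutionary models can sustain positive shares. Their predictions, however, typically depend on quantities outside the game, such as relative noise levels [3], the availability of reputation [4], the information held by each side [5] or their speeds of evolution [6]. Another line of work derives fairness from partner choice [7].

Krakovská, Hanel and Broom [8] put competition into the game itself. In their Multi-Proposer-Multi-Responder (MPMR) UG, $K$ proposers announce offers and each of $L$ responders approaches one of them. A proposer who is approached deals with one visitor, drawn at random. For large $K=L$, a responder's equilibrium payoff is $1/e\approx36.8\%$ of a reward. At the ratio $K/L$ which equalises the payoffs of the two roles, it is $31.8\%$. The authors propose these numbers as estimates of a fair threshold. Their derivation takes the responders to be at an evolutionarily stable strategy after every possible set of offers, and the proposers to foresee this. It also takes all rewards to be equal and equally accessible.

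Economists know this game as directed search [9], and its finite equilibrium appears in Burdett, Shi and Wright [10]. Its large-market version is competitive search equilibrium [11]. That equilibrium is efficient and pays each participant her marginal contribution [11, 12], also when both sides are heterogeneous [13] (see the survey [14]). It rests on an assumption about the response to offers that nobody makes. The assumption has been justified through limits of finite games [15] and through perturbations that keep all markets open [16]. These arguments identify an equilibrium. An explanation of a sharing norm must also show that a community starting elsewhere arrives there.

In this paper we prove such a global convergence theorem. Proposers and responders adapt simultaneously, one individual at a time, and nobody anticipates anyone's reaction. There may be any finite number of types and sites, and individuals may change roles. With a fine grid of offers and rare, but not excessively rare, mistakes, every trajectory ends up close to marginal-contribution payoffs. Our condition on learning speeds covers equal speeds and, for fixed roles, any two speeds for the two sides. To our knowledge, no global convergence theorem for competitive search with both sides learning was available, even for identical players.

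The closest dynamic model we know is that of Nicole and Sollich [17]. Their traders learn to choose between two markets whose payoffs depend on the buyer–seller ratio, and the analysis concerns steady states. Norman [18] obtains strategic complementarity and uniqueness in a directed search model, with buyers already in equilibrium. Convergence is known for markets without search frictions in which coalitions move jointly [19], whereas dispersed-price equilibria of search models can be unstable under learning [20]. We use the best-response dynamics of Gilboa and Matsui [21]. Building a Lyapunov function from the best available payoffs is familiar from zero-sum and stable games [22, 23]. Our game is in neither class. The new observation is that it has the required monotonicity, up to a small error, at those offers which both sides choose.

The next section sets out the model. In Identical Players we recover the two thresholds by natural selection. In Heterogeneous Players we present the main result. The Discussion draws consequences for fairness, and the Conclusions record the limits of the analysis. All proofs are in the Supplementary Information (SI).

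## The Model

We consider the MPMR UG in a large community. Suppose a mass $P$ of proposers makes the same offer, and a mass $R$ of responders approaches them at random. The number of visitors per proposer is then Poisson with mean $x=R/P$, the *queue length*. A proposer and a responder strike a deal with respective probabilities

$$m(x)=1-e^{-x},\qquad f(x)=\frac{m(x)}{x}.$$

The mass of deals is $M(P,R)=Pm(R/P)$, with $M=0$ if $PR=0$. This function is concave, homogeneous of degree one and at most $\min(P,R)$. Its partial derivatives are

$$M_P=(1-\varepsilon)m,\qquad M_R=\varepsilon f=e^{-x},\qquad\text{where }\varepsilon(x)=\frac{x}{e^x-1}.\tag{1}$$

The function $\varepsilon$ decreases from $1$ to $0$.

A community has finitely many *types* $\theta$, with masses $N_\theta>0$ summing to one, and finitely many *sites* $k$, with rewards $v_k\in(0,1]$. An *activity* is to propose at a site, to respond at a site, or to abstain. Each type has its own set of available activities. Each of these has a cost in $[0,1]$, which may depend on the type and is paid whether or not a deal results. Abstaining is always available and pays zero. At every site, each role is available to some type. Sites can stand for places, qualities of a good or pairs of skills, so any finite network of access can be represented.

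Offers lie on the grid $\{0,1/n,\dots,1\}$, with $n\ge3$. A *submarket* $j=(k,s)$ is a site together with an offer. An *option* $o$ is either abstention or an available role in a submarket. Thus a proposer chooses the offer she makes, and a responder chooses the offer level she approaches. A *state* $z$ lists the mass $z_{\theta o}$ of each type using each option.

Let $P_j,R_j,x_j,M_j$ be the quantities above in submarket $j$. We call a state *full* if all $P_j$ and $R_j$ are positive. The gross payoffs of proposers and responders are then

$$\pi_j=v_k(1-s)\,m(x_j),\qquad u_j=v_k\,s\,f(x_j).\tag{2}$$

Subtracting the cost $\kappa_{\theta o}$ of the activity gives the net payoff $y_{\theta o}\in[-1,1]$. We write $\hat y_\theta=\max_o y_{\theta o}$.

The total payoff of the community is

$$W(z)=\sum_{j=(k,s)}v_kM_j-\kappa\cdot z .$$

Let $W^*(N)$ be its maximum over all states with type masses $N$. The *marginal contribution* of type $\theta$ is

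$$\varphi_\theta=\frac{\partial W^*}{\partial N_\theta}.$$

It is the amount by which one more individual raises the best attainable total. It exists, does not depend on $n$, and satisfies $\sum_\theta N_\theta\varphi_\theta=W^*$ (Lemma 3 in the SI).

## Identical Players

### Conventions and Marginal Contributions

Take one site with reward one and no costs. Suppose first that roles are fixed, with $\lambda$ responders per proposer. Any state in which everyone uses the same offer is a Nash equilibrium, because a lone deviator finds no partner. Without foresight, then, every division is a possible convention.

The marginal contributions, and the offer which pays them, are

$$\varphi_R=e^{-\lambda},\qquad \varphi_P=1-(1+\lambda)e^{-\lambda},\qquad s^*=\varepsilon(\lambda).\tag{3}$$

These are the asymptotic values of [8]. At $\lambda=1$ they give $\varphi_R\approx0.368$ and $s^*\approx0.582$.

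If everyone may take either role, then $W^*=\max_x m(x)/(1+x)$. The maximiser $x_0\approx1.146$ solves $e^{x}=2+x$, and

$$\varphi=e^{-x_0}\approx0.318,\qquad s^*=\varepsilon(x_0)=\frac{x_0}{1+x_0}\approx0.534.\tag{4}$$

### Natural Selection

For identical players these values emerge without any optimisation. Let the offer level be an inherited trait in a compact interval $I\subset(0,1)$, with densities $P_t(s)$ and $R_t(s)$ in generation $t$. Let $w_t$ be the probability density proportional to $M(P_t(s),R_t(s))$. It describes the offers at which deals are struck, and we denote its mean by $\bar s_t$.

Individuals leave offspring in proportion to their payoffs. If the two populations are kept at sizes $1$ and $\lambda$, this gives

$$P_{t+1}(s)=\frac{1-s}{1-\bar s_t}\,w_t(s),\qquad R_{t+1}(s)=\frac{\lambda s}{\bar s_t}\,w_t(s).\tag{5}$$

If the role is inherited too, and only the total size is fixed, it gives

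$$P_{t+1}(s)=(1-s)\,w_t(s),\qquad R_{t+1}(s)=s\,w_t(s).\tag{6}$$

In Theorem 1 (see the SI) we prove that (5) converges to (3) and that (6) converges to (4). This holds for all positive continuous initial densities, provided $I$ contains the limiting offer.

## Heterogeneous Players

### Learning Dynamics

We return to a general community. An individual of type $\theta$ revises her option at rate $\alpha_\theta$. With probability $q_{\theta o}>0$ she makes a mistake and takes option $o$. With the remaining probability $1-\mu_\theta$, where $\mu_\theta=\sum_oq_{\theta o}$, she takes an option that currently pays her best. Thus, for almost all $t$,

$$\dot z_{\theta o}=\alpha_\theta\big[(1-\mu_\theta)\beta_{\theta o}+N_\theta q_{\theta o}-z_{\theta o}\big].\tag{7}$$

Here $\beta_{\theta o}(t)\ge0$, $\sum_o\beta_{\theta o}=N_\theta$, and $\beta_{\theta o}>0$ only if $y_{\theta o}=\hat y_\theta$. Ties may be broken in any measurable way.

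At states which are not full we leave the choice of best options unrestricted. The right side of (7) is then an upper semicontinuous correspondence with compact convex values, so solutions exist from every state [24]. Every solution is full for $t>0$.

We scale time so that the smallest rate is one, and assume:

**(A)** At each site, at least one of the two roles is available only to types with $\alpha_\theta=1$.

This holds in every community with equal rates. It also holds when roles are fixed and each side has its own rate.

### Convergence

We measure the distance from marginal-contribution payoffs by

$$\Delta(z)=\sum_{\theta,o}z_{\theta o}\,|y_{\theta o}-\varphi_\theta|+\max_\theta|\hat y_\theta-\varphi_\theta| .$$

When $\Delta$ is small, nearly everyone earns nearly her marginal contribution, and nobody could earn much more. The community is also nearly efficient, since $W^*-W\le\Delta$.

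Let $\mu=\max_\theta\mu_\theta$ and $q=\min_{\theta,o}q_{\theta o}$, and put

$$\eta=\mu+\frac{(\log n)^3}{n}\log\frac1q .\tag{8}$$

Our main result is Theorem 2 (see the SI). **Under (A), for every $\delta>0$ there are $\eta_0>0$ and $T$ such that, whenever $\eta\le\eta_0$, every solution of (7) satisfies**

$$\Delta(z(t))\le\delta\qquad\text{for all }t\ge T.\tag{9}$$

The numbers $\eta_0$ and $T$ depend only on $\delta$, the community and its revision rates. When all rates are equal, we have the explicit bound

$$\Delta(z(t))\le C\left(\eta^{1/4}+\sqrt{\frac{\log t}{t}}\right),\qquad t\ge3,\tag{10}$$

where $C$ depends only on the community. For long-run time averages, the factor $\log(1/q)$ in (8) can be dropped.

The offers converge as well. Suppose a site has queue length $x^*\in(0,\infty)$ in an optimal assignment. Then deals at that site at offers away from $\varepsilon(x^*)$ become negligible (Proposition 1). Large finite populations come close to the same payoffs by the same time $T$ (Corollary 1).

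### Why the Dynamics Converge

Consider $D=\sum_\theta N_\theta\hat y_\theta$, the total that the members would receive if each could have her best current option. It is never much below $W^*$, and we show that learning pushes it down.

For this sketch, take equal rates and ignore mistakes. Let $p_j$ and $r_j$ be the inflows of proposers and responders to submarket $j$, and put $X_j=p_jm(x_j)$ and $Y_j=r_jf(x_j)$. Then

$$\dot D=-\sum_{j=(k,s)}\frac{v_k}{M_j}\,\big[s(1-\varepsilon(x_j))Y_j-(1-s)\varepsilon(x_j)X_j\big]\,(Y_j-X_j).\tag{11}$$

A submarket entered by only one side makes a nonpositive contribution, because the entrants crowd each other. A submarket entered by both sides could contribute with either sign. But it is then the best offer for both at once, which forces $s\approx\varepsilon(x_j)$. At $s=\varepsilon(x_j)$ the product in (11) is the square $s(1-s)(Y_j-X_j)^2$.

The difficulty is that the error in this approximation is divided by $M_j$, which is tiny when a new offer invades. We absorb the error in a logarithmic correction to $D$. A second estimate shows that the corrected function cannot stall unless the community is nearly efficient.

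## Discussion

The two thresholds of [8] are instances of one outcome of learning, in which each individual receives what her presence adds. This limit does not depend on the initial convention, or on which side errs more often and in which direction. With fixed roles it does not depend on which side learns faster either, in contrast with the Red King effect [6].

The time needed is also bounded as the population grows. In models such as [5], a convention is overturned only when a substantial fraction of the observed choices are mistakes. Here payoffs depend on the ratio of the two sides in a submarket and not on its size. A small minority can therefore make a better offer level attractive to everyone else.

The result gives the threshold a behavioural meaning. Suppose a responder is offered a sure amount in place of a round in the community. She gains by refusing exactly when the amount is below $\hat y_\theta$, and learning brings $\hat y_\theta$ close to $\varphi_\theta$.

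We can also see how the threshold changes with the community. Suppose roles are fixed, there are no costs, and identical responders can reach all proposers, whose rewards have geometric mean $\bar v$. Equalising $v_ke^{-x_k}$ across sites gives $\varphi_R=\bar ve^{-\lambda}$, provided no reward is below this value.

Suppose instead that identical players choose their roles and proposing costs $\kappa<1$. Then everyone's marginal contribution is $e^{-x}$, where $(2+x)e^{-x}=1-\kappa$. It falls from $31.8\%$ as the cost rises, in the direction anticipated in [8].

Finally, in any community, responders at a site with optimal queue length $x^*$ collect the fraction $x^*e^{-x^*}$ of the rewards on offer there. The value $36.8\%$ is the largest that this fraction can be.

## Conclusions

We have shown that, under (A), myopic learning brings a large heterogeneous community close to marginal-contribution payoffs from every initial state. This gives a dynamic foundation both for the proposed fair thresholds and for competitive search equilibrium.

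The analysis has limits. Strategies are offer levels rather than full contingent plans, payoffs are linear in the share, and revising individuals know current expected payoffs. On a fixed grid we prove approximate convergence and do not exclude small fluctuations. Revision rates that violate (A) remain open, as does natural selection among heterogeneous types. Whether people carry the threshold into an isolated one vs. one UG, as [8] postulates, is an empirical question.

## References

1. W. Güth, R. Schmittberger and B. Schwarze, J. Econ. Behav. Organ. **3**, 367 (1982).
2. C. F. Camerer, *Behavioral Game Theory* (Princeton University Press, 2003).
3. J. Gale, K. Binmore and L. Samuelson, Games Econ. Behav. **8**, 56 (1995).
4. M. A. Nowak, K. M. Page and K. Sigmund, Science **289**, 1773 (2000).
5. H. P. Young, J. Econ. Theory **59**, 145 (1993).
6. C. T. Bergstrom and M. Lachmann, Proc. Natl. Acad. Sci. USA **100**, 593 (2003).
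7. S. Debove, J.-B. André and N. Baumard, Proc. R. Soc. B **282**, 20150392 (2015).
8. H. Krakovská, R. Hanel and M. Broom, *Fairness in Multi-Proposer-Multi-Responder Ultimatum Game*, arXiv:2408.02410 (2024).
9. M. Peters, Econometrica **52**, 1117 (1984).
10. K. Burdett, S. Shi and R. Wright, J. Polit. Econ. **109**, 1060 (2001).
11. E. R. Moen, J. Polit. Econ. **105**, 385 (1997).
12. A. J. Hosios, Rev. Econ. Stud. **57**, 279 (1990).
13. J. Eeckhout and P. Kircher, Econometrica **78**, 539 (2010).
14. R. Wright, P. Kircher, B. Julien and V. Guerrieri, J. Econ. Lit. **59**, 90 (2021).
15. M. Galenianos and P. Kircher, Int. Econ. Rev. **53**, 1 (2012).
16. D. Gale, Rev. Econ. Stud. **59**, 229 (1992).
17. R. Nicole and P. Sollich, arXiv:1706.09763 (2017).
18. P. Norman, *Matching with Frictions and Entry with Poisson Distributed Buyers and Sellers*, working paper (2016).
19. S. Fujishige and Z. Yang, *Decentralised Random Competitive Dynamic Market Processes*, University of York Discussion Paper 15/27 (2015).
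20. E. Hopkins and R. M. Seymour, Int. Econ. Rev. **43**, 1157 (2002).
21. I. Gilboa and A. Matsui, Econometrica **59**, 859 (1991).
22. J. Hofbauer and S. Sorin, Discrete Contin. Dyn. Syst. B **6**, 215 (2006).
23. J. Hofbauer and W. H. Sandholm, J. Econ. Theory **144**, 1665 (2009).
24. M. Benaïm, J. Hofbauer and S. Sorin, SIAM J. Control Optim. **44**, 328 (2005).
25. R. F. Shaw and J. D. Mohler, Am. Nat. **87**, 337 (1953).
26. A. Heifetz, C. Shannon and Y. Spiegel, Econ. Theory **32**, 251 (2007).
27. G. Roth and W. H. Sandholm, SIAM J. Control Optim. **51**, 525 (2013).

---

# Supplementary Information

We first treat natural selection among identical players. We then prove the convergence theorem for general communities and its finite-population version.

## Identical Players

The growth factor in the next proof resembles the Shaw–Mohler formula for sex allocation [25]. The elimination step follows the usual argument for dominated traits [26].

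**Theorem 1.** *Let $P_0$ and $R_0$ be positive and continuous on a compact interval $I\subset(0,1)$.*

*(i) Under (5), if $\varepsilon(\lambda)\in I$, then $w_t$ converges weakly to the point mass at $\varepsilon(\lambda)$. The mean payoffs of the two roles converge to the values in (3).*

*(ii) Under (6), if $\varepsilon(x_0)\in I$, then $w_t$ converges weakly to the point mass at $\varepsilon(x_0)$. The mean payoff of each role converges to $e^{-x_0}$.*

*Proof.* (i) By homogeneity, the density of deals in generation $t+1$ is $w_t(s)F(s,\bar s_t)$, where

$$F(s,\bar s)=M\left(\frac{1-s}{1-\bar s},\frac{\lambda s}{\bar s}\right).$$

By (1),

$$\partial_s\log F=\frac{G(s,\bar s)}{s(1-s)},\qquad G(s,\bar s)=\varepsilon\left(\lambda\,\frac{s(1-\bar s)}{\bar s(1-s)}\right)-s .$$

The function $G$ decreases in $s$ and increases in $\bar s$. Moreover $G(s,s)=s^*-s$, with $s^*=\varepsilon(\lambda)$.

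Let $\bar c=\limsup_t\bar s_t$, and suppose that $c\in I$ satisfies $G(c,\bar c)<0$. For all large $t$ and all $s\ge c$, the slope $\partial_s\log F(s,\bar s_t)$ is then below a fixed negative number. For any $\delta>0$, it follows that $w_t(s')/w_t(s)\to0$ uniformly over $s\in[c,c+\delta/2]$ and $s'\ge c+\delta$ in $I$. Hence the mass above $c+\delta$ vanishes, and in particular $\bar c\le c$.

If $\bar c>s^*$, then $G(\bar c,\bar c)<0$, so some $c<\bar c$ has the property above. This is a contradiction. Thus $\bar c\le s^*$, and every $c>s^*$ in $I$ has the property. The same argument applies from below, so $w_t$ concentrates at $s^*$.

The mass of deals therefore tends to $F(s^*,s^*)=m(\lambda)$. The mean payoffs tend to $(1-s^*)m(\lambda)$ and $s^*f(\lambda)$, which are the values in (3).

(ii) Now the density of deals in generation $t+1$ is $w_t(s)M(1-s,s)$, and both roles earn $M(1-s,s)$ at trait $s$. Hence $w_t$ is proportional to $w_0(s)M(1-s,s)^t$. It concentrates at the unique maximiser $x_0/(1+x_0)$ of $M(1-s,s)$, where the value is $e^{-x_0}$. ∎

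## General Case

Put $h=1/n$. Throughout, $C$ denotes a constant that may change from line to line. It depends only on the community and its revision rates, and never on $n$, the mistake probabilities or the initial state. We drop the indices $j$ and $k$ when they are clear.

### Best Offers at a Site

In a full state, let $\hat\pi_k$ and $\hat u_k$ be the highest gross payoffs of proposers and responders at site $k$. The first lemma says that they cannot both be low.

**Lemma 1.** *For every $x>0$ we have $\hat\pi_k+x\hat u_k\ge(1-h)v_km(x)$.*

*Proof.* We may take $v_k=1$. If the claim fails, the open interval from $x\hat u/m(x)$ to $1-\hat\pi/m(x)$ is longer than $h$, so it contains a grid point $s$. Let $x_s$ be the queue length at this offer. Then $sf(x)>\hat u\ge sf(x_s)$, which gives $x<x_s$. Also $(1-s)m(x)>\hat\pi\ge(1-s)m(x_s)$, which gives $x>x_s$. ∎

The second lemma locates the offers that are best for both sides.

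**Lemma 2.** *If a submarket $(k,s)$ with queue length $x$ attains both $\hat\pi_k$ and $\hat u_k$, then $0<s<1$ and $|s-\varepsilon(x)|\le9h\log n$.*

*Proof.* Both maxima are positive, so $0<s<1$. The elementary bounds $\varepsilon(\xi)\le e^{-\xi/2}$ and $\varepsilon(\xi)\le2/(2+\xi)$ show that

$$\varepsilon(\xi)\ge h\quad\Longrightarrow\quad\frac{\xi}{1-\varepsilon(\xi)}\le2+\xi\le4\log n.\tag{S1}$$

For a grid point $s'\in(0,1)$, put $x'=x\,\dfrac{s'(1-s)}{s(1-s')}$. We claim that

$$\frac{(1-s')m(x')}{(1-s)m(x)}=\frac{s'f(x')}{sf(x)}\le1.\tag{S2}$$

The equality follows from the definition of $x'$. If the actual queue length at $s'$ is at least $x'$, the inequality holds because $s$ is best for proposers. Otherwise it holds because $s$ is best for responders.

Suppose $\varepsilon(x)>s+h$. Take $s'=s+h<1$ and $d=x'-x=xh/(s(1-s'))$. We have $m(x')-m(x)=e^{-x}(1-e^{-d})\ge e^{-x}d/(1+d)$, so (S2) gives

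$$\frac{\varepsilon(x)\,d}{x(1+d)}\le\frac{m(x')}{m(x)}-1\le\frac h{1-s'}=\frac{sd}{x}.$$

Thus $\varepsilon(x)-s\le sd=xh/(1-s')$. Since $h\le s'<\varepsilon(x)$, this is at most $4h\log n$ by (S1).

Suppose $\varepsilon(x)<s-h$. Take $s'=s-h>0$ and $d=x-x'=x'h/(s'(1-s))$. By (S2) and the concavity of $m$,

$$\frac h{1-s}\le\frac{m(x)}{m(x')}-1\le\frac{\varepsilon(x')\,d}{x'},$$

so $\varepsilon(x')\ge s'\ge h$. The function $\varepsilon(\xi)e^{\xi}=1/f(\xi)$ is increasing, and therefore

$$\varepsilon(x)\ge\varepsilon(x')e^{-d}\ge s'(1-d)=s'-\frac{x'h}{1-s}.$$

Finally, $1-s\ge(1-s')/2\ge(1-\varepsilon(x'))/2$. By (S1), $s-\varepsilon(x)\le h+8h\log n$. ∎

### Marginal Contributions

Since $M$ is concave and homogeneous, merging the submarkets of a site cannot lower $W$. Hence $W^*$ is the maximum of $\sum_kv_kM(P_k,R_k)$, less costs, over assignments of types to activities. In particular, $W^*$ is concave in $N$ and independent of $n$.

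Fix an optimal assignment $z^*$, with masses $P_k^*$ and $R_k^*$ at the sites. Call a site *active* if both are positive, and then write $x_k^*=R_k^*/P_k^*$. Recall that $D=\sum_\theta N_\theta\hat y_\theta$.

**Lemma 3.** *The derivatives $\varphi_\theta$ exist and $\sum_\theta N_\theta\varphi_\theta=W^*$. In every full state, the number $\omega=D-W^*+h$ is at least $h/2$, and*

$$\Delta\le D-W+C\sqrt\omega.\tag{S3}$$

*At every active site, $|\hat\pi_k-v_kM_P(x_k^*)|+|\hat u_k-v_kM_R(x_k^*)|\le C\sqrt\omega$.*

*Proof.* Suppose that type $\theta$ uses activity $a$ in $z^*$. Changing only the mass $z^*_{\theta a}$ gives a differentiable lower bound for $W^*$ as a function of $N_\theta$, with equality at the given mass. A concave function touched from below in this way is differentiable there, with the same derivative.

So $\varphi_\theta$ is the gross marginal product of $a$, less its cost. That product is $v_kM_P(x_k^*)$ or $v_kM_R(x_k^*)$ at an active site, and zero otherwise. Euler's identity for $M$ gives $\sum_\theta N_\theta\varphi_\theta=W^*$.

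Let $\ell_{\theta a}\ge0$ be the amount by which the best net payoff of $\theta$ within activity $a$ falls short of $\hat y_\theta$. Then

$$D-W^*=\sum_{\theta,a}z^*_{\theta a}\ell_{\theta a}+\sum_kT_k,\qquad T_k=P_k^*\hat\pi_k+R_k^*\hat u_k-v_kM(P_k^*,R_k^*).$$

By Lemma 1, $T_k\ge-hM(P_k^*,R_k^*)$, and the total mass of deals is at most $1/2$. Hence $\omega\ge h/2$, $|T_k|\le\omega$ and $z^*_{\theta a}\ell_{\theta a}\le\omega$.

If $z^*$ uses exactly one role at site $k$, the bound on $T_k$ shows that the best gross payoff of that role is at most $C\omega$.

At an active site, put $d_P=\hat\pi-vM_P(x^*)$ and $d_R=\hat u-vM_R(x^*)$. Then $d_P+x^*d_R=T_k/P^*$. Lemma 1 and the bound $m''\ge-1$ give

$$d_P+xd_R\ge-h-\tfrac12(x-x^*)^2\qquad\text{for all }x>0.$$

Taking $x=x^*(1\pm\sqrt\omega/2)$, which is positive because $\omega<2$, gives $|d_R|\le C\sqrt\omega$. The same bound follows for $d_P$.

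Applying these estimates to an activity used by $\theta$ gives $|\hat y_\theta-\varphi_\theta|\le C\sqrt\omega$. Since $\sum_{\theta,o}z_{\theta o}(\hat y_\theta-y_{\theta o})=D-W$, we obtain (S3). ∎

**Proposition 1.** *Let $k$ be an active site and let $\delta>0$. In every full state, the mass of deals at $k$ with $|s-\varepsilon(x_k^*)|\ge\delta$ is at most $C_\delta\sqrt{\Delta+h}$, where $C_\delta$ depends only on $\delta$ and the community.*

*Proof.* Define

$$J(s,x)=|(1-s)m(x)-M_P(x^*)|+|sf(x)-M_R(x^*)| .$$

This function is continuous on the compact set $[0,1]\times[0,\infty]$. If it vanishes, then $0<x<\infty$ and $m(x)=M_P(x^*)+xM_R(x^*)$. Strict concavity of $m$ gives $x=x^*$, and then $s=\varepsilon(x^*)$. So $J$ has a positive lower bound where $|s-\varepsilon(x^*)|\ge\delta$.

Summing over the submarkets of the site, we have

$$\sum_j\big[P_j(\hat\pi-\pi_j)+R_j(\hat u-u_j)\big]\le D-W\le\Delta .$$

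Also $\omega\le\Delta+h$ and $M_j\le\min(P_j,R_j)$. Lemma 3 therefore gives $\sum_jM_jJ(s,x_j)\le C\sqrt{\Delta+h}$. ∎

### Two Differential Inequalities

Assume (A), fix a solution of (7), and put $\alpha=\max_\theta\alpha_\theta$. Equation (7) gives $z_{\theta o}(t)\ge N_\theta q_{\theta o}(1-e^{-t})$. From now on $t\ge1$, so that

$$z_{\theta o}\ge N_\theta q_{\theta o}/2.\tag{S4}$$

All functions of the state used below are then Lipschitz in time. Statements about their derivatives hold almost everywhere.

Write (7) as $\dot z+z=\zeta+\zeta^\circ$, where

$$\zeta_{\theta o}=\alpha_\theta(1-\mu_\theta)\beta_{\theta o}-(\alpha_\theta-1)z_{\theta o},\qquad \zeta^\circ_{\theta o}=\alpha_\theta N_\theta q_{\theta o}.$$

Note that $\sum|\zeta_{\theta o}|\le2\alpha$ and $\sum\zeta^\circ_{\theta o}\le\alpha\mu$. Let $p_j$ and $r_j$ be the sums of $\zeta$ over the proposer and responder options of submarket $j$. Define $p_j^\circ$ and $r_j^\circ$ likewise from $\zeta^\circ$. Then

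$$-(\alpha-1)P_j\le p_j\le\alpha,\qquad-(\alpha-1)R_j\le r_j\le\alpha .\tag{S5}$$

Call $j$ *two-sided* at time $t$ if $p_j>0$ and $r_j>0$. Each role in $j$ is then a best option for some type. Costs do not depend on the offer, so Lemma 2 applies to $j$. By (A), $p_j$ and $r_j$ are never both negative. Hence $p_jr_j\le0$ in every other submarket.

In each submarket put

$$X=pm,\qquad Y=rf,\qquad Z=Y-X,\qquad E=r^\circ f-p^\circ m,$$

$$a=(1-s)\varepsilon,\qquad b=s(1-\varepsilon).$$

Then $b-a=s-\varepsilon$ and $\dot x/x=(Z+E)/M$. We decompose

$$bY-aX=AZ+B,\qquad 0\le A\le1,$$

as follows.

- If $j$ is two-sided, take $A=\max(a,b)$, which is at least $s(1-s)$. Then $B$ equals $(s-\varepsilon)X$ or $(s-\varepsilon)Y$.
- Otherwise $|Z|=|X|+|Y|$. Take $B=0$ and $A=(a|X|+b|Y|)/|Z|$, with $A=a$ if $Z=0$. In this case

$$AZ^2\ge aX^2+bY^2.\tag{S6}$$

Let $D_\theta=N_\theta\hat y_\theta$ and $W_\theta=\sum_oz_{\theta o}y_{\theta o}\le D_\theta$. Define

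$$g=\sum_jv\sqrt A\,|Z|,\qquad V=\zeta\cdot y=\sum_\theta\big[\alpha_\theta(1-\mu_\theta)D_\theta-(\alpha_\theta-1)W_\theta\big].$$

The function $V$ depends only on the state, and $|V|\le2\alpha$. By Lemma 3,

$$V\ge D-\alpha\mu\ge W^*-h-\alpha\mu.\tag{S7}$$

Finally, let $e_j=(9h\log n)^2/(s(1-s))$ for $0<s<1$, and $e_j=0$ for $s\in\{0,1\}$. Put

$$\Gamma=\sum_je_j,\qquad H=-\frac{3\alpha}2\sum_je_j\log(P_jR_j),\qquad\chi=5\alpha^2(\mu+\Gamma).$$

The sum of $1/(s(1-s))$ over the interior grid points is at most $2n(1+\log n)$. Hence $\Gamma\le C(\log n)^3/n$. Since $q\le1/5$, we have $h\le\eta$ and $\chi\le C\eta$. By (S4), also $0\le H\le C\eta$.

The next lemma is the rigorous form of (11).

**Lemma 4.** $\dot V+\dot H\le-g^2+\chi$.

*Proof.* If $o$ is a best option at time $t$, then $\hat y_\theta-y_{\theta o}$ has a minimum at $t$. Thus $\dot D_\theta=\sum_o\beta_{\theta o}\dot y_{\theta o}$. By (7) and $D_\theta\ge W_\theta$, we have $\sum_o\dot z_{\theta o}y_{\theta o}\ge-2\alpha\mu N_\theta$. Therefore

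$$\dot V\le\zeta\cdot\dot y+2\alpha^2\mu .$$

Differentiating (2) gives $\dot\pi=vam\,\dot x/x$ and $\dot u=-vbf\,\dot x/x$. Hence

$$\zeta\cdot\dot y=\sum_j(p\dot\pi+r\dot u)=-\sum_j\frac vM(AZ+B)(Z+E).$$

We read $B^2/A$ as zero when $B=0$. Adding the inequalities

$$AZE\ge-\tfrac14AZ^2-AE^2,\qquad BZ\ge-\tfrac14AZ^2-\frac{B^2}A,\qquad BE\ge-\tfrac12AE^2-\frac{B^2}{2A}$$

gives

$$(AZ+B)(Z+E)\ge\tfrac12AZ^2-\tfrac32E^2-\tfrac32B^2/A.$$

We treat these three terms in turn.

First, $\sum_jvM\le1/2$, so the Cauchy–Schwarz inequality gives $g^2\le\frac12\sum_jvAZ^2/M$.

Second, $p^\circ/P$ and $r^\circ/R$ are at most $2\alpha$ by (S4). Using $M=Pm=Rf$, we get

$$\sum_j\frac{E^2}M\le\sum_j\left(p^\circ m\,\frac{p^\circ}P+r^\circ f\,\frac{r^\circ}R\right)\le2\alpha^2\mu .$$

Third, in a two-sided submarket, Lemma 2 and (S5) give

$$\frac{B^2}{AM}\le e_j\frac{X^2+Y^2}M\le\alpha e_j\left(\frac pP+\frac rR\right)\le\alpha e_j\left(\frac{\dot P}P+\frac{\dot R}R+2\alpha\right).$$

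The last expression is nonnegative in every submarket, because $\dot P\ge-\alpha P$ and $\dot R\ge-\alpha R$. We may therefore sum it over all $j$, which yields

$$\frac32\sum_j\frac{B^2}{AM}\le-\dot H+3\alpha^2\Gamma .$$

Combining the three estimates, and using $v\le1$, proves the lemma. ∎

We next show that the total payoff catches up with $V$ when $g$ is small.

**Lemma 5.** *For every $\rho\in(0,1)$ there are $\Lambda\ge1$ and $n_0$, depending only on $\rho$ and $\alpha$, with the following property. For $n\ge n_0$ there is a Lipschitz function $U$ of the state such that $-1\le U\le W+\rho$ and*

$$\dot U+U\ge V-\rho-\alpha\mu-\Lambda g .$$

*If $\alpha=1$, this holds for every $n$ with $U=W$, $\rho=0$ and $\Lambda=1$.*

*Proof.* Put $F_j=(1-s)X+sY$, so that $V=\sum_jvF_j-\kappa\cdot\zeta$. We take

$$U=\sum_jv\,\Psi_j(P_j,R_j)-\kappa\cdot z$$

for suitable functions $\Psi_j\ge0$. Since $\kappa\cdot(\dot z+z)\le\kappa\cdot\zeta+\alpha\mu$, it suffices to compare $\dot\Psi_j+\Psi_j$ with $F_j$.

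Consider first $\Psi=M$. By Euler's identity and (1),

$$\dot M+M=M_P(p+p^\circ)+M_R(r+r^\circ)\ge(1-\varepsilon)X+\varepsilon Y=F-(b-a)Z .$$

Write $X_-$ and $Y_-$ for the negative parts. In a two-sided submarket, $|b-a|\le A$. In any other submarket,

$$(b-a)(Y-X)\le a|X|+b|Y|+X_-+Y_-=A|Z|+X_-+Y_- .$$

In both cases,

$$\dot M+M\ge F-\sqrt A\,|Z|-X_--Y_-.\tag{S8}$$

If $\alpha=1$, the negative parts vanish by (S5). Taking $\Psi_j=M$ everywhere proves the last assertion.

For general $\alpha$, put

$$\gamma=\frac\rho{5\alpha},\qquad d=\tfrac12\min\{1-\varepsilon(\gamma),\ \varepsilon(1/\gamma)\}.$$

Then $d\le\gamma$, because $\varepsilon(\gamma)\ge1-\gamma$. Choose $n_0$ so that $9h\log n<d$ for $n\ge n_0$. We distinguish three ranges of offers.

*Middle offers, $d<s<1-d$.* Take $\Psi=M$. If $x\notin[\gamma,1/\gamma]$, then (S5) gives $X_-+Y_-\le\alpha M\le\alpha\gamma(P+R)$. If $x\in[\gamma,1/\gamma]$, then $a,b\ge d^2$, so $A\ge d^2$ and $X_-+Y_-\le|Z|\le\sqrt A\,|Z|/d$. We insert these bounds into (S8).

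*High offers, $s\ge1-d$.* Take $\Psi=\min(R,\gamma P)$. If $x\le\gamma$, then $1-sf\le2\gamma$, and

$$\dot\Psi+\Psi\ge r\ge F-2\gamma(|p|+|r|).$$

If $x>\gamma$, then

$$\dot\Psi+\Psi\ge\gamma p\ge F-2\gamma|p|-|Y| .$$

In this case $b\ge s-\varepsilon\ge d$. By Lemma 2 the submarket is not two-sided, so (S6) gives $|Y|\le\sqrt{A/d}\,|Z|$.

*Low offers, $s\le d$.* Take $\Psi=\min(P,\gamma R)$. If $x\ge1/\gamma$, then $1-(1-s)m\le2\gamma$, and

$$\dot\Psi+\Psi\ge p\ge F-2\gamma(|p|+|r|).$$

If $x<1/\gamma$, then

$$\dot\Psi+\Psi\ge\gamma r\ge F-2\gamma|r|-|X| .$$

Now $a\ge\varepsilon-s\ge d$. Again the submarket is not two-sided, and $|X|\le\sqrt{A/d}\,|Z|$.

In all three ranges, with $\Lambda=1+1/d$,

$$\dot\Psi+\Psi\ge F-2\gamma(|p|+|r|)-\alpha\gamma(P+R)-\Lambda\sqrt A\,|Z| .$$

Multiply by $v$ and sum over $j$. The two middle terms total at most $5\alpha\gamma=\rho$, which gives the differential inequality. Finally, $\Psi\le\gamma(P+R)$ at high and low offers, so $U\le W+\gamma$. ∎

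### Convergence

We can now prove the main theorem.

**Theorem 2.** *Fix a community with revision rates satisfying (A). The following hold for every solution of (7), from every initial state.*

*(i) For every $\delta>0$ there are $\eta_0>0$ and $T$ such that $\eta\le\eta_0$ implies $\Delta(z(t))\le\delta$ for all $t\ge T$.*

*(ii) If all rates equal one, then $\Delta(z(t))\le C\big(\eta^{1/4}+\sqrt{(\log t)/t}\big)$ for all $t\ge3$.*

*(iii) For every $\delta>0$ there is $\eta_1>0$ such that $\mu+(\log n)^3/n\le\eta_1$ implies*

$$\limsup_{t\to\infty}\frac1t\int_1^t\Delta(z(\tau))\,d\tau\le\delta .$$

*The constants $\eta_0,\eta_1,T,C$ do not depend on $n$, the mistake probabilities or the solution.*

*Proof.* We begin with (iii). The functions $V$, $H$ and $U$ are bounded along the solution. By Lemma 4, the upper long-run average of $g^2$ is at most $\chi$. By Lemma 5, that of $V-U$ is at most $\rho+\alpha\mu+\Lambda\sqrt\chi$. By (S7), that of $D-W$ is at most

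$$2\rho+2\alpha\mu+\Lambda\sqrt\chi .$$

This can be made arbitrarily small by choosing first $\rho$ and then $\eta_1$. Lemma 3 gives $\Delta\le C\sqrt{D-W+h}$, so (iii) follows from Jensen's inequality.

For (i) and (ii) we may assume $\eta\le1$, since $\Delta$ is bounded.

*Step 1: an upper bound on $V$.* Take $U$, $\rho$ and $\Lambda$ from Lemma 5, and let $0<\nu\le1/2$. Put $U^*=W^*+\rho$, so that $U\le U^*$, and define

$$\mathcal L=V+H-U^*+2\nu(U^*-U).$$

Then $V-U^*\le\mathcal L\le V-U+H$. Since $-g^2\le\nu^2\Lambda^2-2\nu\Lambda g$, Lemmas 4 and 5 give

$$\begin{aligned}\dot{\mathcal L}&\le-2\nu(V-U)+2\nu(\rho+\alpha\mu)+\nu^2\Lambda^2+\chi\\&\le-2\nu\mathcal L+2\nu\rho+\nu^2\Lambda^2+C\eta .\end{aligned}$$

As $\mathcal L(1)\le C$, Grönwall's inequality yields

$$V(t)-W^*\le Ce^{-2\nu t}+2\rho+\nu\Lambda^2+C\eta/\nu.\tag{S9}$$

*Step 2: from $V$ to $\Delta$.* Suppose that $V-W^*\le\sigma$ on $[t_0,\infty)$, where $t_0\ge1$ and $\eta\le\sigma\le C$. By (S7), the values of $V+H$ on this interval differ by at most $C\sigma$. Multiply the inequality of Lemma 4 by $e^{\tau-t}$ and integrate by parts. This gives

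$$\int_{t_0}^te^{\tau-t}g^2\,d\tau\le C\sigma,\qquad\text{and hence}\qquad\int_{t_0}^te^{\tau-t}g\,d\tau\le C\sqrt\sigma .$$

Now integrate the inequality of Lemma 5 against the same weight, and use (S7). We obtain

$$W^*-W(t)\le2e^{t_0-t}+2\rho+C\Lambda\sqrt\sigma .$$

Since $\omega\le C\sigma$ by (S7), inequality (S3) gives

$$\Delta(z(t))\le2e^{t_0-t}+2\rho+C\Lambda\sqrt\sigma,\qquad t\ge t_0.\tag{S10}$$

The function $V$ does not depend on $\rho$, so we may use different values of $\rho$ in the two steps.

*Step 3: choice of parameters.* For (i), let $\delta<1$. Use $\rho=\delta/8$ in (S10), and choose $\sigma<1$ so that the last term there is at most $\delta/4$. In (S9) use $\rho=\sigma/8$. Then choose $\nu$ small, $\eta_0\le\sigma$ small and $t_0$ large, in that order, so that the right side of (S9) is at most $\sigma$ for $t\ge t_0$. Since $\eta\ge1/n$, a small $\eta_0$ also ensures $n\ge n_0$ in both uses of Lemma 5. Now $T=t_0+\log(4/\delta)$ has the required property.

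For (ii), take $\rho=0$, $\Lambda=1$, $t_0=t/2$ and $\nu=\sqrt\eta+(\log t)/t$. If $\nu>1/2$, the claim holds because $\Delta$ is bounded. Otherwise $e^{-2\nu t_0}\le1/t\le\nu$, so (S9) allows $\sigma=C\nu$. Then (S10) gives $\Delta(z(t))\le C\sqrt\nu$. ∎

### Finite Populations

Consider finally $\mathcal N$ individuals whose type frequencies tend to $N_\theta$ as $\mathcal N\to\infty$. Each responder picks a proposer in her submarket uniformly at random. A submarket with $K\ge1$ proposers and $L$ responders therefore has $K(1-(1-1/K)^L)$ expected deals, as in [8].

Individuals revise at independent Poisson times with rates $\alpha_\theta$, and make mistakes as before. Otherwise they maximise their exact expected payoff, given the current options of the others. Let $z^{\mathcal N}(t)$ be the empirical state, and set $\Delta=\infty$ at states that are not full. The following approximation argument is standard [24, 27].

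**Corollary 1.** *Take $\delta$, $\eta_0$ and $T$ as in Theorem 2(i). Fix $n$ and mistake probabilities with $\eta\le\eta_0$. Then $\Pr[\Delta(z^{\mathcal N}(t))>2\delta]\to0$ as $\mathcal N\to\infty$, uniformly over initial states and over $t\ge T$.*

*Proof.* By restarting the process at time $t-T$, it suffices to treat $t=T$ uniformly over initial states.

Let $\beta^{\mathcal N}_{\theta o}(t)$ be the fraction of the population that has type $\theta$ and would choose $o$ if revising without a mistake. With this choice of $\beta$ and the actual type frequencies, $z^{\mathcal N}$ satisfies the integral form of (7) up to a martingale. The jumps have size $1/\mathcal N$ and total rate at most $\alpha\mathcal N$. By Doob's inequality, the martingale stays below $\mathcal N^{-1/4}$ in norm on $[0,T]$, except with probability $O(\mathcal N^{-1/2})$.

If the claim failed, there would be a sequence of sample paths with $\mathcal N\to\infty$, with this martingale bound, and with $\Delta>2\delta$ at time $T$. Along a subsequence, the paths converge uniformly to some $z$, and $\beta^{\mathcal N}$ converges weakly to some $\beta$. The limit satisfies equation (7), so it is full for $t>0$.

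Near a full state, the exact payoffs converge uniformly to (2). Suppose an option is strictly suboptimal for a type at $z(t)$, with $t>0$. Then for all large $\mathcal N$ it is strictly suboptimal for that type on a fixed neighbourhood of $t$. The corresponding component of $\beta$ thus vanishes almost everywhere on that neighbourhood.

Hence $z$ is a solution of the learning dynamics with $\Delta(z(T))\ge2\delta$. This contradicts Theorem 2. ∎
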